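# LOW RANK BUT UNPREDICTABLE: DIMENSION LOWER BOUNDS FOR THE TRAINING SUBSPACE OF WIDE TWO-LAYER SANDWICH NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent (GD) on Lipschitz-bounded Sandwich networks with $K$ outputs has been reported to stay near a $2K$-dimensional subspace computed from the initial weights and gradient. The existing theorem freezes the readout. We show how far this description can extend when the readout is trained. We study two-layer Sandwich networks with tanh-like activations, zero skew parameters and width $m\to\infty$. Both layers start at scale $m^{-\alpha}$. The data are whitened and of fixed dimension, and their input–label correlation has distinct positive singular values that the network can attain. For large $\alpha$, we prove that a vanishing change of linear labels steers all learned directions but the first to prescribed odd polynomials of the first. The update remains nearly rank $K$, yet the predicted subspace can hold a fraction of it arbitrarily close to $1/K$. Any subspace that depends on the labels only through their correlation with the inputs needs dimension $\Omega(\alpha^{K-1})$ to hold the update. For $K=2$ we prove a matching upper bound over all bounded datasets, which gives the optimal dimension exactly outside a discrete set of $\alpha$.

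## 1 INTRODUCTION

A Lipschitz bound turns a classifier's margin into a robustness certificate. The Sandwich layer (Wang & Manchester, 2023) enforces such a bound through a Cayley transform, at the cost of inverting a matrix as large as the layer. This cost falls sharply if one knows, before training, a small subspace in which the weights will move.

For deep linear networks on whitened data, a subspace of dimension $2K$ can be read off the initial weights and gradient (Yaras et al., 2023). Xu et al. (2026) bound the motion outside it for two-layer networks with smooth activations and a frozen readout. Anonymous (2027) prove the corresponding result for Sandwich networks, and conclude that a smaller initialization gives more concentrated dynamics. Both papers report the same concentration in experiments that train every layer, and both use the subspace to initialize low-rank models.

When two small layers are trained together, the origin is a saddle. Linear networks then learn one singular direction at a time (Saxe et al., 2014; Gidel et al., 2019; Li et al., 2021; Jacot et al., 2021). Rawal & DeWeese (2026) analyze the first escape for smooth nonlinear networks. Zhang et al. (2026) observe that tanh need not preserve the rank-one manifolds along which linear networks move. These works do not identify the hidden directions that a nonlinear network selects at later saddles.

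We determine these directions for a family of nearly linear tasks. With two trained layers at initial scale $m^{-\alpha}$, and under Assumptions 3.1–3.3, our contributions are:

1. **Steering.** For large $\alpha$, vanishing label perturbations make GD learn prescribed polynomial functions of its earlier directions. We follow GD with a constant step size through all $K$ saddles, without assumptions on the trajectory (Theorem 3.5).
2. **Lower bounds.** A subspace that uses the labels only through their correlation with the inputs needs dimension $\Omega(\alpha^{K-1})$. At any fixed dimension it can be held to a fraction arbitrarily close to $1/K$ of the update, for suitable spectra and large $\alpha$. The same is true of the subspace built from the initial gradient (Theorem 4.1).
3. **A matching upper bound.** For $K=2$ and all $\alpha$ outside a discrete set, an explicit subspace of exactly the lower-bound dimension works for every bounded dataset (Theorem 4.2).

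Entrywise powers of a weight vector, up to a degree set by a scaling exponent, also appear in the one-step analysis of Moniri et al. (2024). There they come from a large step, while here a saddle amplifies them. The sensitivity of saddle passages to small perturbations is classical (Stone & Holmes, 1990). Our construction uses a Melnikov-type sum, and our upper bound uses the Lyapunov–Perron method.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\Pi_{\mathcal R}$ for the orthogonal projector onto $\mathcal R$, and $w\otimes z=wz^\top$. Functions of vectors in $\mathbb R^m$ act entrywise, and $w^{\odot l}$ is the entrywise power. $\mathbb E$ is the average over the training set. Limits are taken as $m\to\infty$. The constants $c,C>0$ do not depend on $m$ and may change between occurrences.

## 2 PROBLEM SETUP AND PRELIMINARIES

We use the two-layer network of Anonymous (2027, eq. 7). As in their theorem, the biases and skew parameters are zero and the diagonal scaling is the identity. The parameters are $Y_1\in\mathbb R^{d\times m}$ and $Y_2\in\mathbb R^{m\times K}$. With $U=-Y_1^\top$ and $V=-Y_2$, the network is

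$$
f(x)=2\sqrt2\,\gamma_2\,V^\top(I+VV^\top)^{-1}A\,\sigma(Bx), \tag{1}
$$

$$
A=2(I+UU^\top)^{-1}-I,\qquad B=2\sqrt2\,\gamma_1(I+UU^\top)^{-1}U .
$$

Here $\gamma_1,\gamma_2>0$ are fixed. If $0\le\sigma'\le1$, then $f$ is $\gamma$-Lipschitz with $\gamma=\gamma_1\gamma_2$. We collect the parameters in $P=[U,V]$ and train by

$$
P(t+1)=P(t)-\eta\nabla\mathcal L(P(t)),\qquad \mathcal L=\tfrac12\mathbb E|f(x)-y|^2 .
$$

Let $L_{1,1}$ and $R_{1,1}$ hold the top $K$ left and right singular vectors of $\nabla_{Y_1}\mathcal L$ at initialization. The hidden subspace predicted by Anonymous (2027, eq. 20) is

$$
\bar{\mathcal R}=\operatorname{range}\,[\,R_{1,1},\;Y_1(0)^\top L_{1,1}\,]\subset\mathbb R^m . \tag{2}
$$

## 3 ANALYSIS OF THE LEARNED DIRECTIONS

We begin with a heuristic example. Take $K=2$, $y_1=\lambda_1x_1$ and $y_2=\lambda_2x_2+h(x_1)$, where $h$ is uncorrelated with $x$. The two modes grow from size $m^{-\alpha}$ at exponential rates $\mu_1>\mu_2$. When the first is learned, along a unit vector $w$, the second has size $m^{-\alpha(1-\mu_2/\mu_1)}$.

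At that moment the Taylor term of degree $2l+1$ in $\sigma$ pushes the second mode along $w^{\odot(2l+1)}$, with strength up to $m^{-l}$. If $l<\alpha(1-\mu_2/\mu_1)$, this push can exceed what remains of the initialization. The saddle then amplifies it to order one.

### 3.1 Assumptions

**Assumption 3.1 (Data).** The integers $K\ge2$ and $d>2K$ are fixed. The samples are bounded by a fixed constant, and

$$
\mathbb E\,xx^\top=I_d,\qquad \mathbb E\,yx^\top=M:=[\operatorname{diag}(\lambda_1,\dots,\lambda_K),\,0],
$$

where $a\gamma>\lambda_1>\dots>\lambda_K>0$ are fixed and $a=\sigma'(0)$. The dataset may otherwise depend on $m$.

The diagonal form of $M$ can always be reached by rotating inputs and outputs. The number $a\gamma$ is the largest gain of the linearized network.

**Assumption 3.2 (Activation).** The function $\sigma$ is odd and $C^\infty$, $0\le\sigma'\le1$, and $\sigma^{(l)}(0)\ne0$ for every odd $l$. Examples are $\tanh$ and $\arctan$.

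**Assumption 3.3 (Training).** Let $\rho=m^{-\alpha}$ with $\alpha>0$ fixed. The matrices $U(0)/\rho$ and $V(0)/\rho$ are independent and uniformly distributed with orthonormal columns. Both are trained for $H=\lfloor\log^2m\rfloor$ steps, with a fixed step size $\eta\le\eta_0(a\gamma,d,K)$.

Write $u_k,v_k$ for the columns of $U,V$, and set

$$
\mu_k=\log(1+8a\gamma\eta\lambda_k),\qquad
\alpha_j=\alpha\Big(1-\frac{\mu_{j+1}}{\mu_j}\Big),\qquad
g_k=\frac{\sqrt m}{\sqrt2\,\rho}\big(u_k(0)+v_k(0)\big).
$$

The vectors $g_1,\dots,g_K$ are close to independent standard Gaussian vectors.

The function $\psi_1(u)=u(1-u^2)/(1+u^2)^2$ increases from $0$ to $1/4$ on $[0,s_+]$, where $s_+=\sqrt2-1$. Define $s_-\in(0,s_+)$ by $\psi_1(s_-)=\lambda_K/(4a\gamma)$, and let $\vartheta=(s_+/s_-)^2$. Then $\vartheta\to1$ as $\lambda_K\to a\gamma$.

**Definition 3.4 (Captured fraction).** For a subspace $\mathcal R\subset\mathbb R^m$, let

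$$
\operatorname{cap}(\mathcal R)=\frac{\|(Y_1(H)-Y_1(0))\Pi_{\mathcal R}\|_F^2}{\|Y_1(H)-Y_1(0)\|_F^2}.
$$

The share of the update in the $2K\times2K$ block of Anonymous (2027, eq. 21) is at most $\operatorname{cap}(\bar{\mathcal R})$.

### 3.2 Steering the training subspace

**Theorem 3.5.** *Fix the parameters in Assumptions 3.1–3.3, and integers $1\le j<K$ and $1\le n<\alpha_j$. Let $\Psi_{j+1},\dots,\Psi_K$ be odd polynomials in $j$ variables of degree at most $2n+1$. Suppose that, under the standard Gaussian measure, they are orthonormal and orthogonal to all linear functions. Put*

$$
\hat w_k=\begin{cases}m^{-1/2}g_k,&k\le j,\\ m^{-1/2}\Psi_k(g_1,\dots,g_j),&k>j.\end{cases}
$$

*There is a dataset satisfying Assumption 3.1, with labels $y=Mx+O(m^{-c})$, such that with probability $1-o(1)$ we have $\mathcal L(P(H))\le m^{-c}$ and*

$$
\Big\|U(H)-U(0)-\sum_{k=1}^Ks_k\,\hat w_k\otimes e_k\Big\|_F\le m^{-c}
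\quad\text{for some }s_k\in[s_-,s_+]. \tag{3}
$$

*The inputs depend only on $d$ and $\alpha$, and the labels do not depend on the random initialization. For the labels $y=Mx$ on the same inputs, the conclusion holds with $j=K$.*

**Proof sketch.** While the rows of $P$ have size about $m^{-1/2}$, a GD step differs from that of the linearized network by about $1/m$. The linearized network has exact orbits in which the modes are learned in turn along arbitrary orthonormal hidden directions.

Mode $k$ takes the direction of a discounted sum of its initial value and all later pushes. We choose the moments of $y_k$ so that this sum is proportional to $\hat w_k$ and slightly larger than $\rho$. An induction over the saddles keeps every error polynomially smaller than the sum. See Appendices A.4 and A.5.

Thus **low rank does not imply a predictable subspace**. These tasks are nearly linear, GD solves them, and the update is nearly rank $K$. Its location is nevertheless decided by a vanishing part of the labels.

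## 4 LIMITS OF SUBSPACE PREDICTION

Call a choice of subspace *correlation-based* if it depends only on the initial weights, the inputs, $M$ and the hyperparameters. It must return the same subspace for all datasets of Theorem 3.5. Up to relative error $O(\rho^2)$, the initial gradient is a function of $M$ and the initial weights (Lemma A.2). Hence (2) is within $O(\rho^2)$ of a correlation-based choice.

**Theorem 4.1.** *Fix the parameters in Assumptions 3.1–3.3 and an integer $r$. In each case below there is a family of boundedly many datasets, with common inputs, common $M$ and labels $Mx+O(m^{-c})$, for which the conclusion holds with probability $1-o(1)$.*

*(a) Suppose $n_0=\lfloor(\lceil\alpha_1\rceil-1)/(K-1)\rfloor\ge1$. Then $\operatorname{cap}(\bar{\mathcal R})\le\vartheta/K+o(1)$ on every dataset of the family. Moreover, every subspace $\mathcal R$ of dimension $r$ satisfies, on some dataset of the family,*

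$$
\operatorname{cap}(\mathcal R)\le\frac{\vartheta}{K}\Big(1+\frac r{n_0}\Big)+o(1).
$$

*(b) Let*

$$
r_*=1+\sum_{l=0}^{\lceil\alpha_{K-1}\rceil-1}\binom{2l+K-1}{K-2}.
$$

*If $r<r_*$, every subspace $\mathcal R$ of dimension $r$ satisfies, on some dataset of the family,*

$$
\operatorname{cap}(\mathcal R)\le1-\frac{1-r/r_*}{\vartheta K}+o(1).
$$

For a fixed spectrum and step size, $r_*=\Theta(\alpha^{K-1})$ as $\alpha\to\infty$. Therefore **no function of $d$ and $K$ can replace $2K$** for correlation-based choices.

Taking $\lambda_K$ close to $a\gamma$ and then $\alpha$ large brings both bounds in (a) arbitrarily close to $1/K$. This is tight on these datasets, since the line through $g_1$ captures at least $1/(\vartheta K)-o(1)$.

For two outputs, the dimension in (b) is exact.

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold with $K=2$, and suppose $\alpha_1$ is not an integer. Put $n=\lfloor\alpha_1\rfloor$ and*

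$$
\mathcal R_*=\operatorname{span}\{g_1,\,g_1^{\odot3},\dots,g_1^{\odot(2n+1)},\,g_2\}.
$$

*With probability $1-o(1)$, simultaneously for all datasets satisfying Assumption 3.1,*

$$
\max_{t\le H}\|(Y_1(t)-Y_1(0))(I-\Pi_{\mathcal R_*})\|_F\le m^{-c}
\qquad\text{and}\qquad \operatorname{cap}(\mathcal R_*)\ge1-m^{-c}.
$$

In this case, the smallest dimension of a correlation-based subspace that captures $1-o(1)$ of the update on all bounded datasets is

$$
r_*=2+\Big\lfloor\Big(1-\frac{\mu_2}{\mu_1}\Big)\frac{\log(1/\rho)}{\log m}\Big\rfloor .
$$

So **with a trained readout, a smaller initialization requires a larger subspace**.

These results are consistent with Theorem 3.6 of Anonymous (2027), whose readout is frozen. They limit its extension to jointly trained layers. They concern the path of the dense network, and a low-rank model may still reach the same loss by another path.

## 5 CONCLUSION

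For wide two-layer Sandwich networks with two small trained layers, the initial gradient can miss every learned direction except the first. A correlation-based subspace needs dimension at least of order $(\log(1/\rho)/\log m)^{K-1}$, and our bound is attained for two outputs. The optimal dimension for $K\ge3$ remains open. So do deeper networks, trained skew parameters, and input dimensions comparable to the width.

## A APPENDIX

### A.1 Conventions and initialization

*Block $k$* of $P$ is $P_k=(u_k,v_k)$ for $k\le K$, and $P_k=u_k$ for $K<k\le d$. We write $P_{<k}$ and $P_{\ge k}$ for $P$ with the other blocks set to zero, and $P^i$ for row $i$. Define $e_k^\pm\in\mathbb R^{d+K}$ by $Pe_k^\pm=(u_k\pm v_k)/\sqrt2$. Put $\chi=8a\gamma$, and $\mu_k=0$ for $k>K$.

For arrays with $m$ rows we use the norm

$$
\|P\|_*=\sqrt m\,\max_i|P^i|\ \ge\ \|P\|_F .
$$

Both $x\lesssim y$ and $x=\tilde O(y)$ allow a factor $\log^Cm$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(m^{-c})$ for some $c>0$. For arrays these terms refer to $\|\cdot\|_*$.

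Since $H\lesssim1$, nonnegative sequences satisfy

$$
x(t)\lesssim y+m^{-c}\sum_{\tau<t}x(\tau)\ \text{ for all }t\le t'\le H
\quad\Longrightarrow\quad\max_{t\le t'}x(t)\lesssim y. \tag{4}
$$

In every induction on time below, the logarithmic factors are independent of the time.

**Lemma A.1.** *Let $G=\sqrt mP(0)/\rho$, and fix finitely many polynomials on $\mathbb R^{d+K}$. With probability $1-o(1)$, the entries of $G$ are $\tilde O(1)$, and the average of each polynomial over the rows of $G$ differs negligibly from its standard Gaussian mean.*

*Proof.* A uniform matrix with orthonormal columns can be written $G_0(G_0^\top G_0)^{-1/2}$ with $G_0$ standard Gaussian. Do this for both layers. With probability $1-o(1)$, all Gaussian entries are at most $\log m$ in size. By Chebyshev's inequality, the required Gaussian row averages, including $G_0^\top G_0/m$, are within $m^{-1/3}$ of their means. Passing to $G$ then changes each entry by $\tilde O(m^{-1/3})$. □

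We work on this event, and the remaining arguments are deterministic. In particular, $\|P(0)\|_*\lesssim\rho$. Orthonormal polynomials $\Psi$ give vectors $m^{-1/2}\Psi(G)$ of $*$-norm $\tilde O(1)$ whose Gram matrix is $I+\mathrm{negl}$.

### A.2 The linearized network and the remainder

Replacing $\sigma(z)$ by $az$ in (1) gives the map $x\mapsto W(P)x$, where

$$
W(P)=\chi\,(I+V^\top V)^{-1}V^\top U\,(I-U^\top U)(I+U^\top U)^{-2}.
$$

Its loss is $\mathcal L_0(P)=\frac12\|W(P)-M\|_F^2+\text{const}$. Write the true GD step as

$$
P\mapsto\mathcal G(P)+F(P),\qquad \mathcal G(P)=P-\eta\nabla\mathcal L_0(P).
$$

The loss $\mathcal L_0$ is a smooth function of $\Gamma=P^\top P$. Hence $\mathcal G(P)=P\,S(\Gamma)$ for a smooth matrix function $S$ independent of $m$. The loss $\mathcal L_0$ is invariant under orthogonal maps of $\mathbb R^m$. Because $M$ is diagonal, it is also invariant under a sign change of any one block.

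All trajectories below stay in the ball $\|P\|_F\le2\sqrt K$. There the Hessian of $\mathcal L_0$ is bounded independently of $m$, and we take $\eta_0$ small enough that $D\mathcal G\succeq\frac12I$. Where also $\|P\|_*\lesssim1$, the derivatives of $\mathcal G$ of each fixed order are $\tilde O(1)$ in $*$-norm.

**Lemma A.2.** *On this ball, the following hold uniformly over datasets satisfying Assumption 3.1.*

1. *$F(P)^i=P^iE+N(P^i)$, where the matrix $E$ and the function $N$ depend on $P$ but not on $i$. Here $\|E\|\le C\sum_i|P^i|^4$. The function $N$ is odd, has bounded derivatives of each fixed order, and satisfies $N(p)=O(|p|^3)$.*
2. *If $\|P\|_*,\|P'\|_*\lesssim1$, then $\|F(P)-F(P')\|_*\lesssim m^{-1}\|P-P'\|_*$. Also $F(0)=0$.*
3. *$\nabla\mathcal L(P)=-\chi[VM,\,UM^\top]+O(\|P\|_F^3)$ in Frobenius norm.*

*Proof.* Both $B$ and $A(I+VV^\top)^{-1}V$ equal $P$ times a smooth function of $\Gamma$. Since $\sigma(z)-az$ is odd and $O(z^3)$,

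$$
f(x)=Wx+f^{\rm nl}(x),\qquad f^{\rm nl}(x)=\sum_i\omega(P^i,\Gamma,x),
$$

where $\omega(p,\Gamma,x)$ is smooth, even in $p$, and vanishes to order four at $p=0$. Now

$$
\nabla(\mathcal L-\mathcal L_0)=\mathbb E\big[(f-y)^\top\nabla f^{\rm nl}+(f^{\rm nl})^\top\nabla(Wx)\big].
$$

Differentiating through the first argument of $\omega$ gives $N(p)=-\eta\,\mathbb E[(f-y)^\top\partial_p\omega(p,\Gamma,x)]$. Differentiating through $\Gamma$ gives $P^iE$, and each term of $E$ contains a factor $\sum_i\omega$ or $\sum_i\partial_\Gamma\omega$. This proves part 1.

In part 2, all rows are $\tilde O(m^{-1/2})$, and $f$ and $\Gamma$ are $O(1)$-Lipschitz in $P$. The function $N$ has derivative $\tilde O(m^{-1})$ in $p$ and sensitivity $\tilde O(m^{-3/2})$ to $(f,\Gamma)$. The matrix $E$ has size $\tilde O(m^{-1})$ and $*$-Lipschitz constant $\tilde O(m^{-1})$. These bounds give part 2.

Part 3 follows from part 1 and the expansion $W=\chi V^\top U+O(\|\Gamma\|^2)$. □

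### A.3 Reference trajectories

Let $\psi(u,v)=\chi\,\psi_1(u)\,v/(1+v^2)$, and consider the planar map

$$
z\mapsto z+\eta(\lambda_k-\psi(z))\nabla\psi(z). \tag{5}
$$

**Lemma A.3.** *For $\eta_0$ small enough, there is a curve $z_k:\mathbb R\to(0,s_+)\times(0,1)$ such that (5) sends $z_k(t)$ to $z_k(t+1)$, and*

$$
z_k(t)=e^{\mu_kt}(1,1)/\sqrt2+O(e^{2\mu_kt})\qquad(t\to-\infty).
$$

*Both coordinates are $\Theta(\min\{1,e^{\mu_kt}\})$. Along each coset of $\mathbb Z$, the curve converges as $t\to\infty$ with error $O(e^{-ct})$, uniformly in the coset. The limit satisfies $\psi=\lambda_k$ and has first coordinate in $[s_-,s_+]$.*

*Proof.* The derivative of (5) at $0$ is symmetric with eigenvalues $1\pm\eta\chi\lambda_k$, and $(1,1)$ is its unstable direction. For sufficiently negative $t$, apply (5) $l$ times to $e^{\mu_k(t-l)}(1,1)/\sqrt2$. The derivative has norm at most $e^{\mu_k}+C|z|$, so consecutive results differ by $O(e^{\mu_kl}e^{2\mu_k(t-l)})$. Their limit defines $z_k(t)$ and gives the expansion. Extend it forward by (5).

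In the open box with $\psi<\lambda_k$, both coordinates increase. The derivative $\partial_u\psi$ vanishes at $u=s_+$, and $\partial_v\psi$ vanishes at $v=1$. A step therefore multiplies $s_+-u$ and $1-v$ by $1-O(\eta)$. It multiplies $\lambda_k-\psi$ by $1-\eta|\nabla\psi|^2(1+O(\eta))$. So the region is preserved.

Away from the axes, $\nabla\psi$ vanishes in the closed box only at $(s_+,1)$, where $\psi=a\gamma>\lambda_k$. Thus $|\nabla\psi|\ge c$ for $t\ge0$, which gives exponential convergence. At the limit, $v/(1+v^2)\le1/2$ implies $\psi_1(u)\ge\lambda_k/(4a\gamma)$. □

Take orthonormal vectors $w_1,\dots,w_j$ with $\|w_k\|_*\lesssim1$, and real times $0=T_0\le T_1\le\dots\le T_j$. Regard $z_k$ as a vector in block $k$, and define

$$
\bar P_j(t)=\sum_{k\le j}w_k\otimes z_k(t-T_k),\qquad
b_k(t)=\min\{1,e^{\mu_k(t-T_k)}\},\qquad
\mathcal W_j=\operatorname{span}\{w_1,\dots,w_j\}.
$$

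The sequence $\bar P_j(t)$ is an exact orbit of $\mathcal G$. To see this, consider the symmetries that reflect $w_k$ and negate block $k$, for $k\le j$, together with those that negate a block $k>j$. Their common fixed set consists of the matrices $\sum_{k\le j}w_k\otimes z_k$ with arbitrary $z_k\in\mathbb R^2$. This set is therefore invariant. On it, $W$ is diagonal with entries $\psi(z_k)$, so $\mathcal G$ acts by (5).

Call the blocks $k\le j$ the *head* and the others the *tail*. Let

$$
\mathcal E_j=\{\xi\otimes e_{j+1}^+:\xi\perp\mathcal W_j\}\quad(j<K),\qquad \mathcal E_K=\{0\},
$$

$$
\mathcal U_j(t,\tau)=D\mathcal G(\bar P_j(t-1))\cdots D\mathcal G(\bar P_j(\tau)).
$$

**Lemma A.4.** *The operator $\mathcal U_j(t,\tau)$ preserves the head, the tail, $\mathcal E_j$ and $\mathcal E_j^\perp$. On tail matrices with columns orthogonal to $\mathcal W_j$ it equals $D\mathcal G(0)^{t-\tau}$. In particular it is $e^{\mu_{j+1}(t-\tau)}I$ on $\mathcal E_j$. Its $*$-operator norm is:*

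*(a) $\tilde O(e^{\mu_{j+1}(t-\tau)})$ on the tail, for $\tau\ge0$;*

*(b) $\tilde O(1)$ on the head and $\tilde O(e^{\mu_{j+2}(t-\tau)})$ on $\mathcal E_j^\perp$, for $\tau\ge T_j$;*

*(c) $\tilde O(e^{\mu_j(t-\tau)})$ on the whole space, for $j\ge1$ and $\tau\ge T_{j-1}$.*

*Proof.* By the symmetries, $D\mathcal G(\bar P_j)$ preserves the head, each tail block, and the splitting of columns along $\mathcal W_j\oplus\mathcal W_j^\perp$. If $Z$ is a tail matrix with columns in $\mathcal W_j^\perp$, then $W(\bar P_j+Z)$ is block diagonal, and

$$
\mathcal L_0(\bar P_j+Z)=\mathcal L_0(\bar P_j)+\mathcal L_0(Z)-\mathcal L_0(0).
$$

So $D\mathcal G(\bar P_j)Z=D\mathcal G(0)Z$. The latter map multiplies the $e_l^\pm$ coordinate by $1\pm\eta\chi\lambda_l$ and fixes the blocks $l>K$. Since $D\mathcal G$ is self-adjoint, the invariance claims follow.

For $0\le i\le j$, let $P^{(i)}=\lim_{t\to\infty}\bar P_i(t)$. Matrices with columns in $\mathcal W_i$ have $\operatorname{rank}W\le i$. By the Eckart–Young theorem, $P^{(i)}$ minimizes $\mathcal L_0$ among them. It also minimizes $\mathcal L_0$ among matrices supported on the first $i$ blocks. Hence $D\mathcal G(P^{(i)})\preceq I$ on both of these invariant subspaces. The preceding paragraph covers the complement of their sum. The only eigenvalues of $D\mathcal G(P^{(i)})$ above $1$ are therefore $e^{\mu_l}$ for $i<l\le K$, with eigenspaces $\mathcal W_i^\perp\otimes e_l^+$.

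For $T_i\le t<T_{i+1}$, or for $t\ge T_j$ when $i=j$, Lemma A.3 gives

$$
\|\bar P_j(t)-P^{(i)}\|_F\le C\sum_{k\le j}e^{-c|t-T_k|}.
$$

The right side has bounded sum over $t$. Multiplying the one-step bounds proves (a)–(c) in Frobenius norm.

It remains to change norms. The projection onto $\mathcal W_j$ has $*$-norm $\tilde O(1)$. On matrices with columns in $\mathcal W_j$, the two norms agree up to a factor $\tilde O(1)$. On matrices with columns in $\mathcal W_j^\perp$, each step is right multiplication by $S(\bar P_j^\top\bar P_j)$, so the Frobenius operator bounds hold row by row. □

**Lemma A.5 (Crossing a saddle).** *Let $T_{k-1}\le t_*\le T_k=O(\log m)$. Suppose that $\iota=e^{\mu_k(t_*-T_k)}$ is negligible, that $m^{-1/2}\lesssim\iota$, and that*

$$
P(t_*)=\bar P_{k-1}(t_*)+\iota\,(w_k\otimes e_k^++\mathrm{negl}). \tag{6}
$$

*Then, for every sufficiently small constant $\theta'>0$,*

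$$
\|P(t)-\bar P_k(t)\|_*\le\mathrm{negl}\cdot b_k(t)\qquad\text{for }t_*\le t\le T_k+\theta'\log m.
$$

*If $k=K$, this holds up to time $H$.*

*Proof.* Put $\Delta=P-\bar P_k$. By Lemma A.3, $\|\Delta(t_*)\|_*\lesssim m^{-c_0}\iota$ for some $c_0\in(0,1/2]$. While $\|\Delta\|_*\le m^{-c_0/4}$, Lemma A.2 gives

$$
\Delta(t+1)=D\mathcal G(\bar P_k(t))\Delta(t)+\tilde O(\|\Delta(t)\|_*^2+m^{-1}). \tag{7}
$$

We have $m^{-1}\lesssim m^{-c_0}\iota$. Lemma A.4(c) and (4) then give $\|\Delta(t)\|_*\lesssim m^{-c_0}e^{\mu_k(t-T_k)}$. If $\mu_k\theta'\le c_0/2$, this is $\tilde O(m^{-c_0/2}b_k(t))$, which closes the induction on $t$.

For $k=K$, restart (7) at the end of this interval. Lemma A.4(b) now bounds the whole propagator by $\tilde O(1)$, and (4) applies again. □

### A.4 Construction of the labels

Fix the objects of Theorem 3.5. Choose $\delta>0$ smaller than both $\alpha_j-n$ and $\alpha\min_{k<K}(\mu_k-\mu_{k+1})/\mu_1$. Put $\beta=\alpha-\delta$ and

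$$
T_k=\frac{\alpha\log m}{\mu_k}\quad(k\le j),\qquad T_k=\frac{\beta\log m}{\mu_k}\quad(k>j).
$$

Since $\delta<\alpha_j$, consecutive times differ by at least $c\log m$. Also $\rho\le e^{-\mu_kT_k}$ for every $k\le K$. In the case $j=K$, no $\delta$ is needed.

Let $w_1,\dots,w_K$ be the Gram–Schmidt orthonormalization of $\hat w_1,\dots,\hat w_K$. By Lemma A.1, $w_k=\hat w_k+\mathrm{negl}$ and $\|w_k\|_*\lesssim1$.

**Inputs.** Let $q=\lceil2\alpha\rceil+3$. Let $\mathcal A$ consist of $q+1$ equally spaced points with mean $0$ and mean square $1$. The inputs are the points of $\mathcal A^d$. They are whitened, their coordinates are independent, and the monomials of degree at most $q$ are linearly independent on them.

**Labels.** Along the reference trajectory, column $i$ of $B$ is $\zeta_i(t)w_i$. Here $\zeta_i(t)=2\sqrt2\gamma_1u/(1+u^2)$, with $u$ the first coordinate of $z_i(t-T_i)$. Thus $\zeta_i=\Theta(b_i)$, and $\zeta_i$ is deterministic.

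For a nonzero multi-index $\kappa\in\mathbb N^j$, let $i(\kappa)$ be its last nonzero position. For $k>j$, define

$$
I_{k,\kappa}=2\gamma_2\eta\sum_{\tau\ge0}e^{-\mu_k(\tau+1)}\prod_{i\le j}\zeta_i(\tau)^{\kappa_i}
=\Theta\big(e^{-\mu_kT_{i(\kappa)}}\big).
$$

The upper estimate uses $\mu_{i(\kappa)}>\mu_k$. The lower one comes from the term $\tau=\lceil T_{i(\kappa)}\rceil$. Write $\Psi_k(g)=\sum_\kappa\Psi_{k,\kappa}g^\kappa$, and set

$$
p_k(\xi)=\sum_{|\kappa|\ge3}p_{k,\kappa}\xi^\kappa,\qquad
p_{k,\kappa}=m^{-\beta+(|\kappa|-1)/2}\,\Psi_{k,\kappa}/I_{k,\kappa}. \tag{8}
$$

Every coefficient is $O(m^{-\beta+n+\alpha\mu_{j+1}/\mu_j})=O(m^{n+\delta-\alpha_j})$, which is negligible.

Let $h_k$ be the unique polynomial of degree at most $q$ in $x_1,\dots,x_{k-1}$ with the following moments:

- $\mathbb E[h_kx^\kappa]=\kappa!\,p_{k,\kappa}/\sigma^{(|\kappa|)}(0)$ for each monomial occurring in $p_k$;
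- zero against every other monomial of degree at most $q$ in those variables.

The denominators are nonzero because $p_k$ is odd. The moment matrix does not depend on $m$, so $h_k$ is negligible on the grid. Set

$$
y_k=\lambda_kx_k\quad(k\le j),\qquad y_k=\lambda_kx_k+h_k(x)\quad(k>j).
$$

Each $h_k$ has mean zero and is uncorrelated with $x$, so Assumption 3.1 holds. By Taylor's theorem, for bounded $\xi\in\mathbb R^d$ supported on the first $k-1$ coordinates,

$$
\mathbb E[h_k(x)\,\sigma(\xi^\top x)]=p_k(\xi_1,\dots,\xi_j)+O(|\xi|^{q+1}). \tag{9}
$$

**Lemma A.6.** *Suppose $P_{\ge k}=0$ and $\|P\|_*\lesssim1$. Then all columns of $F(P)_{\ge k}$ vanish, except possibly the columns $v_l$ with $l\ge k$ and $l>j$. These equal*

$$
2\sqrt2\gamma_2\eta\,(I+VV^\top)^{-1}A\;p_l(Be_1,\dots,Be_j)+\tilde O(\rho/m). \tag{10}
$$

*Proof.* Let $l\ge k$. The tail of $\nabla\mathcal L_0$ vanishes by symmetry, so it suffices to compute $-\eta\nabla\mathcal L$. The derivatives of $UU^\top$ in $u_l$ and of $VV^\top$ in $v_l$ vanish at $P$.

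The gradient in $u_l$ is therefore the mean of $x_l$ times a function of $x_{<k}$ and $y_{<k}$. It is zero, because $y_{<k}$ depends only on $x_{<k}$.

The step in $v_l$ is $2\sqrt2\gamma_2\eta(I+VV^\top)^{-1}A\,\mathbb E[y_l\sigma(Bx)]$. The term $\lambda_lx_l$ contributes nothing, by independence. For $h_l$, apply (9) to each row of $B$. The remainder has $*$-norm $\tilde O(m^{-q/2})$, and the two matrix factors have $*$-operator norm $\tilde O(1)$. □

### A.5 Proof of Theorem 3.5

We prove the following by induction on $k$.

> **(I$_k$)** There is an integer $t_k\ge T_k$, with $t_k\le T_{k+1}-c\log m$ for $k<K$ and $t_K=H$, such that for all $t\le t_k$ the difference $P(t)-\bar P_k(t)$ is negligible and $\|P_i(t)\|_*\lesssim b_i(t)$ for all $i\le k$.

Statement (I$_0$) holds with $t_0=0$. Assume (I$_{k-1}$), with error $O(m^{-c_1})$. Choose $0<\theta\le\frac12\min\{c_1,1\}$ so small that

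$$
t_*=\lfloor T_k-\theta\log m/\mu_k\rfloor\ \ge\ t_{k-1}+c\log m.
$$

**Step 1: waiting at the saddle.** We show by induction on $t\le t_*$ that

$$
\|P(t)-\bar P_{k-1}(t)\|_*\le m^{-\theta/2}. \tag{11}
$$

Assume (11) at earlier times. At those times $\|P_i\|_*\lesssim b_i$ for $i<k$. Up to $t_{k-1}$ this is part of (I$_{k-1}$), and afterwards $b_i=1$.

The tail of $\mathcal G(P)$ vanishes when $P_{\ge k}=0$. With $\phi(t)=F(P_{<k}(t))_{\ge k}$, Lemma A.2 therefore gives

$$
P_{\ge k}(t+1)=D\mathcal G(\bar P_{k-1}(t))P_{\ge k}(t)+\phi(t)+\tilde O\big(m^{-\theta/2}\|P_{\ge k}(t)\|_*\big). \tag{12}
$$

Evaluate (10) at $P_{<k}(t)$. Monomials with $i(\kappa)\ge k$ vanish there. Since $\|Be_i\|_*\lesssim b_i$, a monomial with $i(\kappa)=i<k$ contributes

$$
\tilde O\big(m^{-\beta}e^{\mu_lT_i}\,b_i(t)\big) \tag{13}
$$

to column $v_l$. Multiply (13) by $e^{-\mu_kt}$ and sum over $t$. As $\mu_i>\mu_k$, the result is $\tilde O(m^{-\beta}e^{-(\mu_k-\mu_l)T_i})$.

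For $l>k$, this is $\rho\cdot\mathrm{negl}$ by the choice of $\delta$. The case $l=k$ occurs only when $k>j$, and then the sum is $\tilde O(e^{-\mu_kT_k})$. Lemma A.4(a) and (4) now yield

$$
\|P_{\ge k}(t)\|_*\lesssim e^{\mu_k(t-T_k)}\le m^{-\theta}. \tag{14}
$$

The head of $\mathcal G(P)$ is even in $P_{\ge k}$. Hence $\Delta=P_{<k}-\bar P_{k-1}$ satisfies

$$
\Delta(t+1)=D\mathcal G(\bar P_{k-1}(t))\Delta(t)+\tilde O\big(m^{-\theta/2}\|\Delta(t)\|_*+m^{-2\theta}+m^{-1}\big).
$$

Starting at $t_{k-1}$, Lemma A.4(b) and (4) give

$$
\|\Delta(t)\|_*\lesssim m^{-2\theta}. \tag{15}
$$

Bounds (14) and (15) imply (11) at time $t$.

**Step 2: the exit direction.** Solve (12) up to $t_*$ and multiply by $e^{-\mu_kt_*}$. We discard terms of size $e^{-\mu_kT_k}\cdot\mathrm{negl}$. By Step 1, these include the last term of (12), the forcing in columns $l>k$, and the remainder in (10).

On the part of the tail orthogonal to $\mathcal E_{k-1}$, Lemma A.4(a,b) supplies the extra factor

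$$
\exp\big(-(\mu_k-\mu_{k+1})(t_*-\max\{\tau,T_{k-1}\})\big)
$$

for a term entering at time $\tau$. Apply this to the initial value and to (13) with $l=k$. Since $T_i\le T_{k-1}$, their total is

$$
\tilde O\big(e^{-\mu_kT_k}e^{-(\mu_k-\mu_{k+1})(t_*-T_{k-1})}\big),
$$

so this part can also be discarded.

Let $\Pi^\perp$ project onto $\mathcal W_{k-1}^\perp$. What remains is $\xi\otimes e_k^+$, where

$$
\xi=\Pi^\perp\Big(\rho\,m^{-1/2}g_k+\sum_{\tau<t_*}e^{-\mu_k(\tau+1)}\phi(\tau)e_k^+\Big).
$$

If $k\le j$, the sum vanishes by Lemma A.6, and $\xi=\rho(w_k+\mathrm{negl})$.

If $k>j$, discard the first term, since $\rho=m^{-\delta}m^{-\beta}$. In (10), replace $P_{<k}(\tau)$ by $\bar P_{k-1}(\tau)$. By (11) and (13), this changes each monomial term by

$$
\tilde O\big(m^{-\beta}e^{\mu_kT_i}\min\{m^{-\theta/2},b_i(\tau)\}\big).
$$

Choose $\epsilon>0$ with $(1-\epsilon)\mu_i>\mu_k$, and bound the minimum by $m^{-\epsilon\theta/2}b_i(\tau)^{1-\epsilon}$. The discounted sum of these changes is then $m^{-\beta}\cdot\mathrm{negl}$. Extending the sum to infinity has the same cost, because $t_*-T_i\ge c\log m$.

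At $\bar P_{k-1}$ we have $\Pi^\perp(I+VV^\top)^{-1}A=\Pi^\perp$. By the definition of $I_{k,\kappa}$ and (8),

$$
\xi=m^{-\beta}\Big(\Pi^\perp m^{-1/2}\sum_{|\kappa|\ge3}\Psi_{k,\kappa}\,(\sqrt m\,w_1,\dots,\sqrt m\,w_j)^\kappa+\mathrm{negl}\Big)
=m^{-\beta}(w_k+\mathrm{negl}).
$$

The last equality holds because $\Pi^\perp$ annihilates the omitted linear terms of $\Psi_k$.

**Step 3: crossing.** In both cases $\xi=e^{-\mu_kT_k}(w_k+\mathrm{negl})$. Together with (15), this is (6) with $\iota=\Theta(m^{-\theta})$. Lemma A.5, with $\theta'$ small, and (14) give (I$_k$).

Finally, (I$_K$) and Lemma A.3 show that $P(H)$ is negligibly close to $\lim_t\bar P_K(t)$. This gives (3) and $W(P(H))=M+\mathrm{negl}$. Since $f^{\rm nl}=\tilde O(m^{-1})$ and $y=Mx+\mathrm{negl}$, the loss is negligible. □

### A.6 Proof of Theorem 4.1

By (3), uniformly over subspaces $\mathcal R$,

$$
\operatorname{cap}(\mathcal R)=\sum_k\pi_k|\Pi_{\mathcal R}\hat w_k|^2+o(1),\qquad
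\pi_k=\frac{s_k^2}{\sum_ls_l^2}\in\Big[\frac1{\vartheta K},\frac\vartheta K\Big]. \tag{16}
$$

If finitely many vectors have Gram matrix $I+o(1)$, their squared projections onto an $r$-dimensional space sum to at most $r+o(1)$.

**(a)** Take $j=1$ and $n=\lceil\alpha_1\rceil-1$. From the normalized Hermite polynomials of degrees $3,5,\dots,2n+1$, form $n_0$ disjoint groups of size $K-1$. Theorem 3.5 gives one dataset for each group.

All $n_0(K-1)$ steered vectors are nearly orthonormal. So some dataset has $\sum_{k\ge2}|\Pi_{\mathcal R}\hat w_k|^2\le r/n_0+o(1)$. Now apply (16).

For $\bar{\mathcal R}$, Lemma A.2 gives $\nabla_U\mathcal L(P(0))=-\chi V(0)M+O(\rho^3)$. The main term has rank $K$, with smallest nonzero singular value $\chi\rho\lambda_K$. Singular subspaces move by at most a constant times the perturbation divided by the gap (Wedin, 1972). The columns of $P(0)/\rho$ are nearly orthonormal. Hence $\bar{\mathcal R}$ is within $O(\rho^2)$ of $\operatorname{span}\{u_k(0),v_k(0):k\le K\}$.

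Each $\Psi_k(g_1)$ is orthogonal to every linear function of a Gaussian row. Lemma A.1 therefore gives $|\Pi_{\bar{\mathcal R}}\hat w_k|=o(1)$ for $k\ge2$, and (16) finishes the proof.

**(b)** Take $j=K-1$ and $n=\lceil\alpha_{K-1}\rceil-1$. Use one dataset for each normalized product Hermite polynomial in $K-1$ variables whose degree is odd and lies between $3$ and $2n+1$. Add the dataset $y=Mx$.

The directions $\hat w_k$ in this family come from these polynomials and from $g_1,\dots,g_K$. There are exactly $r_*$ of them, and they are nearly orthonormal. One of them has squared projection at most $r/r_*+o(1)$. Apply (16) to a dataset in which it occurs. □

### A.7 Proof of Theorem 4.2

For general labels, the largest pushes on the second mode may cancel, so a leading-order calculation is not enough. We subtract an approximate solution that is polynomial in $g_1$ and does not escape, and then study the difference. All bounds below are uniform over the data.

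**Step 1: the exit time.** Put $w_1=g_1/|g_1|$ and $T_1=\alpha\log m/\mu_1$. The proof of (I$_1$) applies to every dataset, because there $\phi=F(0)=0$. Let its error be $O(m^{-c_1})$, and choose its endpoint $t_1$ below $t_{\max}=\lceil\alpha\log m/\mu_2\rceil$.

Fix $0<\theta\le\frac12\min\{c_1,1\}$, and put $\Delta=P-\bar P_1$. Let $t_*$ be the first time at which $\|\Delta\|_*>m^{-\theta}$, or $t_{\max}$ if that comes earlier. Then $t_*>t_1$. On $[0,t_*]$ we have $\|\Delta\|_*\lesssim m^{-\theta}$ and $\|P\|_*\lesssim b_1$.

Project (7) onto $\mathcal E_1^\perp$. Lemma A.4(b) with $\mu_3=0$ gives

$$
\Delta(t_*)=\hat\xi\otimes e_2^++\tilde O(m^{-2\theta})\qquad\text{for some }\hat\xi\perp w_1. \tag{17}
$$

**Step 2: a common equation for the rows.** By Lemma A.2, every row of $P$ satisfies

$$
p(t+1)=p(t)S_t+N_t(p(t)).
$$

We regard $S_t$ and $N_t$ as fixed by the actual trajectory. With $\bar S_t=S(\bar P_1(t)^\top\bar P_1(t))$, we have $\|S_t-\bar S_t\|\lesssim m^{-\theta}b_1(t)$ for $t\le t_*$.

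Apply Lemma A.4 to matrices with columns orthogonal to $w_1$. It shows that $\bar S_t$ is block diagonal. It multiplies $e_2^+$ by $e^{\mu_2}$ and does not expand the other tail coordinates. On block 1, the product $\bar S_\tau\cdots\bar S_{t-1}$ has norm $\tilde O(b_1(t)/b_1(\tau))$. As $\mu_1>\mu_2$, it follows that

$$
b_1(\tau)\,\|\bar S_{\tau+1}\cdots\bar S_{t-1}\|\lesssim e^{\mu_2(t-\max\{\tau,T_1\})}. \tag{18}
$$

We also need that the orbit $x(t)=(e_1^-)^\top\bar S_0\cdots\bar S_{t-1}$ is $\tilde O(1)$. We have $\bar S_\tau=S(0)+O(b_1(\tau)^2)$, and $S(0)$ contracts $e_1^-$. So for $t\le T_1$,

$$
|x(t)|\le1+C\sum_{\tau<t}e^{\mu_1(t-\tau)}b_1(\tau)^2|x(\tau)|
\le1+C\sum_{\tau<t}b_1(\tau)|x(\tau)|.
$$

The sum of $b_1(\tau)$ over $\tau\le T_1$ is bounded, so Grönwall's inequality gives $|x(t)|\le C$. After $T_1$, use the bound on block 1.

**Step 3: a polynomial solution that does not escape.** We construct row vectors $\varphi_0(t),\dots,\varphi_n(t)$ of size $\tilde O(b_1(t))$. For such vectors and a scalar $w=\tilde O(m^{-1/2})$, Taylor's theorem gives

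$$
N_t\Big(\sum_{l=0}^nw^{2l+1}\varphi_l(t)\Big)=\sum_{l=0}^nw^{2l+1}R_l(t)+\tilde O\big(|w|^{2n+3}b_1(t)\big). \tag{19}
$$

Here $R_0=0$, and $R_l(t)$ is a polynomial in $\varphi_0(t),\dots,\varphi_{l-1}(t)$ with bounded coefficients and no constant term.

Put $T=\lceil T_1\rceil$. Successively in $l$, solve for $\varphi_l$ and a scalar $J_l$:

$$
\varphi_l(t+1)=\varphi_l(t)S_t+R_l(t)+\mathbf 1_{\{t+1=T\}}J_l(e_2^+)^\top,\qquad \varphi_l(t_*)e_2^+=0. \tag{20}
$$

The initial values are $\varphi_0(0)=\rho\,m^{-1/2}|g_1|(e_1^+)^\top$ and $\varphi_l(0)=0$ for $l\ge1$.

To solve (20), first replace $S_t$ by $\bar S_t$ and take any forcing with $|R(t)|\le b_1(t)$. By Step 2, forward summation bounds every coordinate other than $e_2^+$ by $\tilde O(b_1(t))$. It does the same for the $e_2^+$ coordinate at times $t<T$, since $\mu_2<\mu_1$. For $t\ge T$, that coordinate must equal

$$
-\sum_{\tau=t}^{t_*-1}e^{-\mu_2(\tau+1-t)}R(\tau)e_2^+=O(1),
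$$

and this determines the jump $J_l$.

The solution operator is thus $\tilde O(1)$ in the norm $\max_t|\varphi(t)|/b_1(t)$. Since $S_t-\bar S_t$ is negligible, a Neumann series solves (20) with the same bound. Induction on $l$ gives $|\varphi_l(t)|\lesssim b_1(t)$.

**Step 4: the difference.** Put

$$
Z(t)=P(t)-\sum_{l=0}^nw_1^{\odot(2l+1)}\varphi_l(t),\qquad
\xi'=-e^{-\mu_2T}\sum_{l=0}^nJ_l\,w_1^{\odot(2l+1)}.
$$

On the rows involved, $N_t$ has Lipschitz constant $\tilde O(b_1(t)^2/m)$. Hence (19) and (20) give

$$
Z(t+1)=Z(t)\bar S_t+\mathbf 1_{\{t+1=T\}}e^{\mu_2T}\xi'\otimes e_2^+
+\tilde O\big(b_1(t)\,(m^{-\theta}\|Z(t)\|_*+m^{-n-1})\big). \tag{21}
$$

By construction, $Z(0)e_1^+=0$, $Z(0)e_2^+=\rho\,m^{-1/2}g_2$ and $\|Z(0)\|_*\lesssim\rho$. Step 2 therefore bounds the free evolution of $Z(0)$ by $\tilde O(\rho e^{\mu_2t})$.

Let $\xi=\rho\,m^{-1/2}g_2+\xi'$, which lies in $\mathcal R_*$. By Lemma A.1, the Hermite polynomials in $g_1$ of odd degree at most $2n+1$, together with $g_2$, give a nearly orthonormal basis of $\mathcal R_*$ after scaling. Its vectors have $*$-norm $\tilde O(1)$. Consequently

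$$
|\xi|\ge c\rho,\qquad \|\xi\|_*+\|\xi'\|_*\lesssim|\xi|.
$$

Since $n+1>\alpha_1$, we also have $m^{-n-1}e^{-\mu_2T_1}=\rho\cdot\mathrm{negl}$.

Solving (21) with (18) and (4) first gives $\|Z(t)\|_*\lesssim e^{\mu_2t}|\xi|$. Substitute this back into the error term and use the terminal condition in (20). We obtain

$$
P(t_*)e_2^+=Z(t_*)e_2^+=e^{\mu_2t_*}\big(\xi+|\xi|\cdot\mathrm{negl}\big). \tag{22}
$$

**Step 5: conclusion.** If $t_*=t_{\max}$, the right side of (22) has norm at least $c$. This contradicts $\|\Delta(t_*)\|_*\lesssim m^{-\theta}$. So the threshold was crossed, and (17) gives $\|\hat\xi\|_*\ge m^{-\theta}/2$.

Comparing (17) with (22) shows that $\iota=|\hat\xi|$ equals $m^{-\theta}$ up to logarithmic factors, and that

$$
w_2:=\hat\xi/|\hat\xi|=\xi/|\xi|+\mathrm{negl},\qquad \|w_2\|_*\lesssim1.
$$

Define $T_2$ by $e^{\mu_2(t_*-T_2)}=\iota$. Then $T_2=O(\log m)$, and (17) is hypothesis (6). By Lemma A.5, $P-\bar P_2$ is negligible on $[t_*,H]$. On $[0,t_*]$, the difference $P-\bar P_1$ is negligible.

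The vector $w_1$ lies in $\mathcal R_*$, and $w_2$ is negligibly far from it. This proves the first claim. The second follows because $\|U(H)-U(0)\|_F^2\ge2s_-^2-o(1)$. □
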